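# Covariance Steering with Matched Noise: A Closed Form for Arbitrary Linear Jumps and Its Small-Noise Optimality at Transversal Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies covariance steering for hybrid systems with a fixed finite mode sequence, noise-free resets, and noise that enters through the control channel. Yu, Frias Franco, Johnson and Chen replaced each reset by its saltation matrix. They obtained a closed-form controller when this matrix is invertible, and a semidefinite program otherwise, provided that each mode is controllable. We solve the linear problem in closed form for any number of jumps of any shape and rank, without assuming controllability or nonsingular endpoint covariances. Two explicit conditions characterize feasibility, and under them we give the unique optimal control and its cost. We then consider the nonlinear system, in which guards trigger the jumps at random times. Suppose that its data are $C^2$, that the nominal trajectory meets the guards transversally, and that the noise and the endpoint deviations have size $\delta$. In rescaled deviation variables, and for a feasible target, the same controller attains the predicted cost and covariance up to $O(\delta)$. No adapted controller whose terminal law is within Wasserstein distance $\gamma$ of the Gaussian target can lower this cost by more than $O(\sqrt\delta+\gamma)$.

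*Key words:* Stochastic control, covariance steering, hybrid systems, saltation matrix

## 1 Introduction

Covariance control treats the spread of a stochastic state as a design specification [1]. Its finite-horizon version asks for the cheapest feedback that carries one Gaussian distribution to another. For a controllable linear system whose noise and input share a channel, Chen, Georgiou and Pavon found the solution in closed form [2, 3].

Systems with contact alternate between smooth motion and instantaneous resets. A perturbation changes both the state at which a reset occurs and its time. The saltation matrix records both effects to first order [4], and it underlies linear-quadratic design around hybrid trajectories [5, 6]. This matrix is often singular or rectangular, because contact adds or removes degrees of freedom. Individual modes, such as unactuated flight, may also be uncontrollable.

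Yu, Frias Franco, Johnson and Chen [7] introduced the Hybrid Covariance Steering (H-CS) problem, in which saltation matrices act at the nominal event times. Their Theorem 1 is a closed form for an invertible jump in a controllable system. Their Theorem 2 treats a general jump through a semidefinite program (SDP), whose objective contains the inverse Gramian of each mode. Two questions remain. Is numerical optimization needed for noninvertible jumps? And does the linear model describe the optimal performance of the system that it approximates?

This paper answers both. Theorem 1 gives the feasible set, the unique optimal control and the optimal cost of H-CS in closed form. The jump matrices are arbitrary, neither the modes nor their concatenation need be controllable, and the endpoint covariances may be singular. The idea is to propagate the state to the terminal time. The propagated state has a fixed dimension and does not jump, so no jump matrix has to be inverted.

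Theorem 2 concerns the nonlinear guard-triggered system near a transversal nominal trajectory, with a quadratic cost on deviations. As the noise and the endpoint deviations shrink together, the closed-form controller is asymptotically optimal among all adapted controllers whose terminal laws approach the target. The difficulty is that a competitor may use rare large excursions, on which the linearization fails. We bound their benefit by truncating the quadratic value function. As in [7], both theorems assume matched noise and noise-free resets.

Besides [7], several works are close to Theorem 1. The matrix quadratic equation that we solve is familiar from [2, 3] and from Gaussian entropic transport [8, 9], where the reference transition matrix is invertible. Absorbing the state cost into an unconstrained regulator is done mode by mode in [7]; we do it across the whole horizon. Liu, Zhang and Tsiotras [10] characterized the reachable covariances of an uncontrollable system without noise or jumps, starting from a positive definite covariance. Our condition (F1) is the hybrid form of their criterion, and Lemma 2 is a backward, hybrid counterpart of Riccati formulas recalled there. Singular marginals for smooth systems, and the associated loss of finite energy, are studied in [11]. Smooth systems with distinct noise and control channels are treated in [12].

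Theorem 2 belongs to the tradition of small-noise stochastic control [13]. We take from [5] the device of comparing the state with a nominal arc extended past its event time. A fluctuation theorem for a planar system with state-dependent impulses appears in [14], and [15] develops sampling-based control of stochastic hybrid systems. For smooth nonlinear steering, [16] iterates linearizations, while [17, 18] bound linearization errors. We know of no earlier lower bound that compares saltation-based covariance steering with all controllers of the guard-triggered system.

Section 2 recalls background, and Section 3 states the two problems. Sections 4 and 5 solve them. Section 6 gives examples, and Section 7 concludes. The lemmas are proved in the appendices.

## 2 Preliminaries

A prime denotes transposition, $\dagger$ the Moore–Penrose inverse, and $|\cdot|$ the Euclidean or Frobenius norm.

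### 2.1 The Smooth Problem

Consider $dX=AX\,dt+B(u\,dt+\sqrt\epsilon\,dW)$ with cost $\mathbb E\int_0^T(|u|^2+X'QX)\,dt$. Suppose that $(A,B)$ is controllable on every subinterval, $Q\succeq0$, and $\Sigma_0,\Sigma_T\succ0$. By [3], the optimal control from $\mathcal N(0,\Sigma_0)$ to $\mathcal N(0,\Sigma_T)$ is $u=-B'\Pi X$, where

$$-\dot\Pi=A'\Pi+\Pi A-\Pi BB'\Pi+Q \tag{1}$$

and $\Pi(0)$ is given explicitly in terms of the Hamiltonian transition matrix. In [7], a jump $\Xi$ is incorporated by inserting the factor $\operatorname{diag}(\Xi,(\Xi')^{-1})$ into that matrix. This is where invertibility enters. Our proofs do not use these formulas.

### 2.2 Wasserstein Distance

For probability laws $\mu,\nu$ on $\mathbb R^n$, let $\mathcal W_2(\mu,\nu)$ be the infimum of $(\mathbb E|\xi-\zeta|^2)^{1/2}$ over couplings with $\xi\sim\mu$ and $\zeta\sim\nu$. The infimum is attained. We use this distance to measure the terminal error of the nonlinear system.

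## 3 Problem Formulation

Fix $\epsilon>0$ and times $0=t_0<t_1<\dots<t_N=T$. Mode $j\in\{1,\dots,N\}$ has state space $\mathbb R^{n_j}$, and $n\triangleq n_N$. We work on any filtered probability space satisfying the usual conditions and carrying independent standard Brownian motions $W_1,\dots,W_N$. Initial states are measurable at time zero. A control is *admissible* if it is progressively measurable and $\mathbb E\int_0^T|u|^2dt<\infty$. Controls may therefore be nonlinear, history-dependent or randomized.

### 3.1 Steering through Linear Jumps

Let $A_j,B_j$ and $Q_j\succeq0$ be continuous on $[t_{j-1},t_j]$. Let $\Xi_j\in\mathbb R^{n_{j+1}\times n_j}$, $j<N$, be arbitrary. The dynamics are

$$
\begin{aligned}
dX&=A_jX\,dt+B_j(u\,dt+\sqrt\epsilon\,dW_j),\qquad t_{j-1}<t<t_j,\\
X(t_j^+)&=\Xi_jX(t_j^-).
\end{aligned}\tag{2}
$$

We drop the mode index when it is determined by the time.

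**Problem 1 (H-CS).** Given $\Sigma_0,\Sigma_T\succeq0$ and $X(0)\sim\mathcal N(0,\Sigma_0)$, minimize

$$\mathcal J(u)\triangleq\mathbb E\int_0^T\big(|u|^2+X'QX\big)\,dt$$

over admissible controls such that $X(T)\sim\mathcal N(0,\Sigma_T)$.

A *hybrid Riccati solution* is a family $\Pi=(\Pi_j)$ of symmetric solutions of (1) on the intervals $[t_{j-1},t_j]$ such that

$$\Pi_j(t_j)=\Xi_j'\,\Pi_{j+1}(t_j)\,\Xi_j. \tag{3}$$

For such a solution, define

$$\mathcal D(\Pi)\triangleq\operatorname{Tr}(\Pi(0)\Sigma_0)-\operatorname{Tr}(\Pi(T)\Sigma_T)+\epsilon\int_0^T\operatorname{Tr}(B'\Pi B)\,dt .$$

The next lemma is the usual completion of squares, also used in [3, 7].

**Lemma 1.** *If $\Pi$ is a hybrid Riccati solution and $u$ is admissible with $\mathbb E[X(T)X(T)']=\Sigma_T$, then*

$$\mathcal J(u)=\mathcal D(\Pi)+\mathbb E\int_0^T|u+B'\Pi X|^2dt<\infty. \tag{4}$$

**Proof:** See Appendix A. □

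### 3.2 Steering through Guard-Triggered Resets

The system that (2) approximates evolves in mode $j$ by

$$dx=f_j(t,x)\,dt+\delta\,\sigma_j(t,x)\,(u\,dt+\sqrt\epsilon\,dW_j). \tag{5}$$

Here $\delta\in(0,1]$ is the size of the uncertainty. The nominal input is included in $f_j$, and $\delta u$ is the correction to it. For $j<N$, mode $j$ ends at the first time $\tau_j$ at which $g_j(t,x)\le0$. Mode $j+1$ then starts from $R_j(\tau_j,x(\tau_j^-))$.

**Assumption 1.** There are nominal arcs $\bar x_j$ solving $\dot x=f_j(t,x)$ on $[t_{j-1},t_j]$, near which $f_j,\sigma_j,g_j,R_j$ are $C^2$. For $j<N$, we have $\bar x_{j+1}(t_j)=R_j(t_j,\bar x_j(t_j))$, and $\bar g_j(t)\triangleq g_j(t,\bar x_j(t))$ satisfies

$$\bar g_j>0\ \text{ on }[t_{j-1},t_j),\qquad \bar g_j(t_j)=0,\qquad \dot{\bar g}_j(t_j)<0 .$$

By compactness and transversality, we can fix $\kappa>0$ and $0<\eta<\frac12\min_j(t_j-t_{j-1})$ with the following properties. Each $\bar x_j$ extends as a solution to $\mathcal T_j\triangleq[t_{j-1}-\eta,t_j+\eta]\cap[0,T]$, within the region where the data are $C^2$, and

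$$\frac{\bar g_j(t)}{t_j-t}\ge\kappa\qquad\text{for } t\in\mathcal T_j\setminus\{t_j\},\ j<N. \tag{6}$$

Next fix $\rho\in(0,1]$ so small that the tubes $\{t\in\mathcal T_j,\ |x-\bar x_j(t)|\le\rho\}$ lie in that region and $L\rho<\kappa\eta$. Here $L$ is a Lipschitz constant in $x$ of the guards on the tubes. Extend $Q_j\succeq0$ continuously to $\mathcal T_j$.

The linear model (2) associated with (5) has $A_j(t)=\partial_xf_j(t,\bar x_j(t))$ and $B_j(t)=\sigma_j(t,\bar x_j(t))$, both defined on $\mathcal T_j$. Its jumps are the saltation matrices [4]

$$\Xi_j=\partial_xR_j+\frac{(f_{j+1}-\partial_xR_j\,f_j-\partial_tR_j)\,\partial_xg_j}{\partial_tg_j+\partial_xg_j\,f_j}, \tag{7}$$

where $f_{j+1}$ is evaluated at $(t_j,\bar x_{j+1}(t_j))$ and everything else at $(t_j,\bar x_j(t_j))$.

Let $j(t)$ be the active mode of (5), and define the right-continuous rescaled deviation

$$\xi(t)\triangleq\big(x(t)-\bar x_{j(t)}(t)\big)/\delta,\qquad \xi(0)\sim\mathcal N(0,\Sigma_0).$$

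We assume nothing about the system outside the tubes, so we stop it at

$$\theta\triangleq\inf\{t:|\xi(t)|\ge\rho/\delta\}\wedge T .$$

Let $\mathcal A\triangleq\{|\xi(\theta)|\ge\rho/\delta\}$ be the event that the run is aborted. Put $\xi_T=\xi(T)$ outside $\mathcal A$ and $\xi_T=0\in\mathbb R^n$ on $\mathcal A$. Lemma 3 shows that these objects are well defined. The cost and terminal error are

$$\mathcal J_\delta(u)\triangleq\mathbb E\int_0^\theta\big(|u|^2+\xi'Q_{j(t)}\xi\big)dt,\qquad
\gamma_\delta(u)\triangleq\mathcal W_2\big(\operatorname{Law}(\xi_T),\mathcal N(0,\Sigma_T)\big).$$

**Problem 2.** Given a tolerance $\gamma>0$, determine

$$\mathcal J^*_\delta(\gamma)\triangleq\inf\{\mathcal J_\delta(u):u\text{ admissible},\ \gamma_\delta(u)\le\gamma\},\qquad\inf\emptyset=\infty .$$

## 4 Results for Arbitrary Linear Jump Dynamics

### 4.1 A Family of Hybrid Riccati Solutions

Let $P$ be the hybrid Riccati solution with $P(T)=0$. It exists because (1) has a global positive semidefinite backward solution from every positive semidefinite terminal value, and (3) preserves semidefiniteness. Define $F(t)\in\mathbb R^{n\times n_j}$ backward in time by

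$$F(T)=I,\qquad \dot F=-F(A-BB'P),\qquad F(t_j^-)=F(t_j^+)\Xi_j . \tag{8}$$

Set

$$S(t)\triangleq\int_t^TFBB'F'\,ds,\qquad S_0\triangleq S(0),\qquad C\triangleq F(0)\Sigma_0F(0)',\qquad \mathcal J_0\triangleq\mathcal D(P).$$

The matrices $S(t)$ and $C$ are $n\times n$, whatever the intermediate dimensions are. Call a symmetric $n\times n$ matrix $\Lambda$ *regular* if all eigenvalues of $I+S_0\Lambda$ are positive.

**Lemma 2.** *Let $\Lambda$ be regular. Then $K(t)\triangleq(I+S(t)\Lambda)^{-1}$ exists on $[0,T]$, the matrix $\Lambda K(t)$ is symmetric, and*

$$\Pi^\Lambda\triangleq P+F'\Lambda KF \tag{9}$$

*is a hybrid Riccati solution with $\Pi^\Lambda(T)=\Lambda$. The matrix $\Theta\triangleq KF$ satisfies*

$$\Theta(T)=I,\qquad\dot\Theta=-\Theta(A-BB'\Pi^\Lambda),\qquad\Theta(t_j^-)=\Theta(t_j^+)\Xi_j. \tag{10}$$

*Write $K_0=K(0)$. Under the feedback $u=-B'\Pi^\Lambda X$,*

$$X(T)=\Theta(0)X(0)+\sqrt\epsilon\sum_j\int_{t_{j-1}}^{t_j}\Theta B\,dW_j\ \sim\ \mathcal N\big(0,\,K_0CK_0'+\epsilon K_0S_0\big). \tag{11}$$

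*Finally,*

$$\mathcal D(\Pi^\Lambda)=\mathcal J_0+\operatorname{Tr}(\Lambda K_0C)-\operatorname{Tr}(\Lambda\Sigma_T)+\epsilon\log\det(I+S_0\Lambda). \tag{12}$$

**Proof:** See Appendix B. □

### 4.2 The Closed-Form Solution

Let $r=\operatorname{rank}S_0$, and choose an invertible $U$ with $US_0U'=\operatorname{diag}(I_r,0)$. Partition conformably

$$UCU'=\begin{bmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{bmatrix},\qquad
U\Sigma_TU'=\begin{bmatrix}\Sigma_{11}&\Sigma_{12}\\\Sigma_{21}&\Sigma_{22}\end{bmatrix}.$$

Empty blocks are omitted when $r=0$ or $r=n$. The second block contains the terminal coordinates that the control cannot influence. Regressing the first block on the second gives

$$
\begin{aligned}
\Gamma_0&\triangleq C_{12}C_{22}^\dagger,&\Delta_0&\triangleq C_{11}-\Gamma_0C_{21},\\
\Gamma_T&\triangleq\Sigma_{12}\Sigma_{22}^\dagger,&\Delta_T&\triangleq\Sigma_{11}-\Gamma_T\Sigma_{21}.
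\end{aligned}
$$

Since $C,\Sigma_T\succeq0$, we have $\Delta_0,\Delta_T\succeq0$ and

$$
\begin{aligned}
UCU'&=\begin{bmatrix}\Delta_0&0\\0&0\end{bmatrix}+\begin{bmatrix}\Gamma_0\\I\end{bmatrix}C_{22}\begin{bmatrix}\Gamma_0\\I\end{bmatrix}',\\
U\Sigma_TU'&=\begin{bmatrix}\Delta_T&0\\0&0\end{bmatrix}+\begin{bmatrix}\Gamma_T\\I\end{bmatrix}\Sigma_{22}\begin{bmatrix}\Gamma_T\\I\end{bmatrix}'.
\end{aligned}\tag{13}
$$

**Theorem 1 (Main results for arbitrary linear jumps).** *Problem 1 is feasible if and only if*

- **(F1)** $a'\Sigma_Ta=a'Ca$ *for all* $a\in\ker S_0$, *and*
- **(F2)** $\ker\Sigma_T\subseteq\ker S_0$.

*If either condition fails, then $\mathcal D(\Pi^\Lambda)$ is unbounded above over regular $\Lambda$. If both hold, then $\Delta_T\succ0$, and we define*

$$Y\triangleq\frac\epsilon2I+\Big(\frac{\epsilon^2}4I+\Delta_T^{1/2}\Delta_0\Delta_T^{1/2}\Big)^{1/2},\qquad H\triangleq\Delta_T^{-1/2}Y\Delta_T^{-1/2},$$

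$$\Lambda^*\triangleq U'\begin{bmatrix}H-I&\Gamma_0-H\Gamma_T\\(\Gamma_0-H\Gamma_T)'&0\end{bmatrix}U. \tag{14}$$

*The matrix $\Lambda^*$ is regular. The optimal control is unique up to null sets and equals*

$$u^*=-B'\Pi^*X,\qquad\Pi^*(t)=P(t)+F(t)'\Lambda^*\big(I+S(t)\Lambda^*\big)^{-1}F(t). \tag{15}$$

*The optimal cost $\mathcal J^*=\mathcal D(\Pi^*)$ is*

$$
\begin{aligned}
\mathcal J^*=\ &\mathcal J_0+\operatorname{Tr}\big((\Gamma_T-\Gamma_0)C_{22}(\Gamma_T-\Gamma_0)'\big)\\
&+\operatorname{Tr}(\Delta_0+\Delta_T-2Y)+\epsilon r+\epsilon\log\det H .
\end{aligned}\tag{16}
$$

*All statements remain true if the terminal constraint is relaxed to $\mathbb E[X(T)X(T)']=\Sigma_T$.*

**Proof:** *Necessity.* Suppose that (F1) fails at some $a\in\ker S_0$. For every real $\lambda$, the matrix $\Lambda=\lambda aa'$ has $S_0\Lambda=0$, so it is regular with $K_0=I$. By (12),

$$\mathcal D(\Pi^\Lambda)=\mathcal J_0+\lambda\,a'(C-\Sigma_T)a,$$

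which is unbounded above.

Suppose that (F2) fails, and take $a$ with $\Sigma_Ta=0$ and $a'S_0a>0$. For $\lambda>0$, the matrix $\Lambda=\lambda aa'$ is regular, and $\Lambda K_0=\lambda aa'/(1+\lambda a'S_0a)\succeq0$. Hence

$$\mathcal D(\Pi^\Lambda)\ge\mathcal J_0+\epsilon\log(1+\lambda a'S_0a),$$

which is again unbounded. In both cases Lemma 1 excludes any admissible control with terminal second moment $\Sigma_T$.

*Sufficiency.* Assume (F1) and (F2). The kernel of $S_0$ consists of the vectors $U'[0;b]$, so (F1) says that $\Sigma_{22}=C_{22}$. For $0\ne b\in\mathbb R^r$, the vector $a=U'[b;-\Gamma_T'b]$ has $a'S_0a=|b|^2>0$. By (F2) and (13), $0<a'\Sigma_Ta=b'\Delta_Tb$. Thus $\Delta_T\succ0$ and $H\succ0$.

The definition of $Y$ gives $Y^2=\epsilon Y+\Delta_T^{1/2}\Delta_0\Delta_T^{1/2}$. Therefore

$$H\Delta_TH=\epsilon H+\Delta_0,\qquad\text{that is,}\qquad\Delta_T=H^{-1}\Delta_0H^{-1}+\epsilon H^{-1}. \tag{17}$$

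From (14),

$$U(I+S_0\Lambda^*)U^{-1}=\begin{bmatrix}H&\Gamma_0-H\Gamma_T\\0&I\end{bmatrix}.$$

So $\Lambda^*$ is regular, $\det(I+S_0\Lambda^*)=\det H$, and

$$\tilde K\triangleq UK_0U^{-1}=\begin{bmatrix}H^{-1}&\Gamma_T-H^{-1}\Gamma_0\\0&I\end{bmatrix},\qquad
\tilde K\begin{bmatrix}\Gamma_0\\I\end{bmatrix}=\begin{bmatrix}\Gamma_T\\I\end{bmatrix}.$$

Using (13) and (17), we obtain

$$U(K_0CK_0'+\epsilon K_0S_0)U'=\begin{bmatrix}H^{-1}\Delta_0H^{-1}+\epsilon H^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}\Gamma_T\\I\end{bmatrix}C_{22}\begin{bmatrix}\Gamma_T\\I\end{bmatrix}'=U\Sigma_TU'.$$

By (11), the feedback (15) produces $X(T)\sim\mathcal N(0,\Sigma_T)$. Its gain is bounded, so it is admissible.

*Optimality.* By (4), every admissible control with terminal second moment $\Sigma_T$ costs at least $\mathcal D(\Pi^*)$. Equality holds exactly when $u=-B'\Pi^*X$ almost everywhere. The closed-loop equation has a unique solution, so the optimal control is unique.

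*Cost.* Put $\Omega=\Lambda^*K_0$. This matrix is symmetric, and $I-K_0=S_0\Omega$. Substituting $\Sigma_T=K_0CK_0'+\epsilon K_0S_0$ gives

$$\operatorname{Tr}(\Omega C)-\operatorname{Tr}(\Lambda^*\Sigma_T)=\operatorname{Tr}(\Omega S_0\Omega C)-\epsilon\operatorname{Tr}(I-K_0).$$

Here $\operatorname{Tr}(I-K_0)=r-\operatorname{Tr}H^{-1}$. Since $US_0U'$ is an orthogonal projection,

$$
\begin{aligned}
\operatorname{Tr}(\Omega S_0\Omega C)&=\operatorname{Tr}\big((I-\tilde K)\,UCU'\,(I-\tilde K)'\big)\\
&=\operatorname{Tr}\big((I-H^{-1})\Delta_0(I-H^{-1})\big)+\operatorname{Tr}\big((\Gamma_T-\Gamma_0)C_{22}(\Gamma_T-\Gamma_0)'\big).
\end{aligned}
$$

By (17), $\operatorname{Tr}(H^{-1}\Delta_0)=\operatorname{Tr}Y-\epsilon r$ and $\operatorname{Tr}(H^{-1}\Delta_0H^{-1}+\epsilon H^{-1})=\operatorname{Tr}\Delta_T$. Inserting these identities in (12) yields (16). □

**Remark 1.** Suppose that $S_0\succ0$, which holds for instance when the last mode is controllable. Then the feasible targets are exactly the $\Sigma_T\succ0$, and

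$$\Lambda^*=\frac\epsilon2\Sigma_T^{-1}-S_0^{-1}+\Sigma_T^{-1/2}\Big(\frac{\epsilon^2}4I+\Sigma_T^{1/2}S_0^{-1}CS_0^{-1}\Sigma_T^{1/2}\Big)^{1/2}\Sigma_T^{-1/2}. \tag{18}$$

Indeed, $\Lambda^*+S_0^{-1}=U'HU$. By (17), the positive definite matrix $Z=\Sigma_T^{1/2}U'HU\Sigma_T^{1/2}$ satisfies $Z^2-\epsilon Z=\Sigma_T^{1/2}S_0^{-1}CS_0^{-1}\Sigma_T^{1/2}\succeq0$. Hence $Z\succeq\epsilon I$, and completing the square gives (18). This special case already covers the setting of the SDP in [7]. After one backward integration for $P,F,S$, the remaining algebra does not depend on the number of jumps.

**Remark 2.** Nonzero means, affine drifts and affine resets are included by appending the constant coordinate $1$ to the state. This coordinate is uncontrollable, which Theorem 1 permits. The matrices $\Sigma_0,\Sigma_T$ are then read as second moments of the augmented state. The proof uses the initial law only through its second moment, except to conclude that $X(T)$ is Gaussian, and that conclusion still holds.

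## 5 Results for Guard-Triggered Jump Dynamics

Throughout this section Assumption 1 holds, and (2) is the associated linear model. The letter $c$ denotes constants that depend only on the problem data and on the Riccati solution under consideration. They do not depend on $\delta$ or on the control. We extend $\Pi_j$, and the mode-$j$ piece $\Theta_j$ of $\Theta$, to $\mathcal T_j$ by holding their endpoint values. The extensions are Lipschitz and piecewise $C^1$.

### 5.1 Estimates Valid for Every Control

Define the set of times at which the active mode differs from the nominal one,

$$\mathcal M\triangleq\{t\le\theta:\ t\notin[t_{j(t)-1},t_{j(t)}]\}.$$

Let $\xi_*\triangleq\sup_{t\le\theta}|\xi(t)|$. For $s\le\theta$, let $m_s\triangleq\sup_{t<s}|\xi(t)|$, with $m_0=0$.

**Lemma 3.** *For every admissible control, the following statements hold.*

*(i) Up to time $\theta$, mode $j$ is active only within $\mathcal T_j$. Outside $\mathcal A$, we have $\theta=T$ and $j(T)=N$. At each event $\tau_j\le\theta$, with $\xi^\pm=\xi(\tau_j^\pm)$,*

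$$|\tau_j-t_j|\le c\delta|\xi^-|,\qquad|\xi^+-\Xi_j\xi^-|\le c\delta|\xi^-|^2. \tag{19}$$

*(ii) For $s\le\theta$, the Lebesgue measure of $\mathcal M\cap[0,s]$ is at most $c\delta m_s$.*

*(iii) Between events,*

$$d\xi=(A_j\xi+\alpha)\,dt+(B_j+\beta)(u\,dt+\sqrt\epsilon\,dW_j),\qquad|\alpha|\le c\delta|\xi|^2,\quad|\beta|\le c\delta|\xi|. \tag{20}$$

*(iv) We have $\mathbb E\xi_*^2\le c(1+\mathcal J_\delta(u))$. If $|u|\le\ell|\xi|$ for a fixed $\ell$, then every moment of $\xi_*$ is bounded uniformly in $\delta$.*

**Proof:** See Appendix C. □

The next lemma replaces the exact identity behind Lemma 1.

**Lemma 4.** *Let $\Pi$ be a hybrid Riccati solution. In the active mode $j$, put $q=\xi'\Pi_j\xi$ and $p=B_j'\Pi_j\xi$. Let $w(t)=\operatorname{Tr}(B'\Pi B)(t)$ be evaluated in the nominal mode. For every admissible control, between events,*

$$dq=\big(|p|^2+2p'u-\xi'Q_j\xi+\epsilon w+e\big)\,dt+b'\,dW_j,\qquad|b|\le c|\xi|, \tag{21}$$

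*with a remainder $e$ such that, for all $s\le\theta$,*

$$\mathcal E(s)\triangleq\int_0^s|e|\,dt+\sum_{\tau_j\le s}|q(\tau_j^+)-q(\tau_j^-)|\ \le\ c\delta\,m_s\Big(1+m_s^2+\int_0^s|u|^2dt\Big). \tag{22}$$

**Proof:** See Appendix D. □

The error in (22) is cubic in the state, while the cost controls only second moments. The truncation in the proof below closes this gap.

### 5.2 Asymptotic Optimality

When (F1) and (F2) hold, we apply the gain (15) to the system (5) by

$$u^\delta(t)=-B_{j(t)}(t)'\,\Pi^*_{j(t)}(t)\,\xi(t),\qquad t<\theta, \tag{23}$$

and set $u^\delta=0$ afterwards. Thus the gain switches at the actual events.

**Theorem 2 (Main results for guard-triggered jumps).** *Let Assumption 1 hold. If the linear model satisfies (F1) and (F2), there is a constant $c$ such that the following hold for $0<\delta\le\rho^2$.*

*(i) The feedback (23) has $\mathbb P(\mathcal A)=O(\delta^k)$ for every $k$, and*

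$$|\mathcal J_\delta(u^\delta)-\mathcal J^*|+|\mathbb E\xi_T|+\big|\mathbb E[\xi_T\xi_T']-\Sigma_T\big|\le c\delta,\qquad\gamma_\delta(u^\delta)\le c\sqrt\delta .$$

*(ii) Every admissible control satisfies*

$$\mathcal J_\delta(u)\ge\mathcal J^*-c\big(\sqrt\delta+\gamma_\delta(u)\big).$$

*Consequently, $|\mathcal J_\delta^*(\gamma)-\mathcal J^*|\le(1+c)\gamma$ whenever $\gamma\ge c\sqrt\delta$.*

*If (F1) or (F2) fails, then $\mathcal J_\delta^*(\gamma)\to\infty$ as $(\delta,\gamma)\to(0,0)$.*

**Proof:** *Terminal state under (23).* The gain is bounded, so all moments of $\xi_*$ are bounded uniformly in $\delta$ by Lemma 3(iv). Markov's inequality gives $\mathbb P(\mathcal A)\le\mathbb P(\xi_*\ge\rho/\delta)=O(\delta^k)$ for every $k$.

Take $\Theta$ from Lemma 2 with $\Lambda=\Lambda^*$, and set $z(t)=\Theta_{j(t)}(t)\xi(t)$. By (10) and (20), the drift of $z$ is bounded by $c\delta|\xi|^2+c|\xi|\mathbf 1_{\mathcal M}$. By (10), (19) and the Lipschitz property of $\Theta_j$, each jump of $z$ is at most $c\delta|\xi^-|^2$. By Lemma 3(ii), the drift and the jumps together contribute at most $c\delta\xi_*^2$ to $z(\theta)$. Also $\xi_T=z(\theta)$ outside $\mathcal A$, and $|\xi_T-z(\theta)|\le c\xi_*$ on $\mathcal A$. Hence

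$$\xi_T=\Theta(0)\xi(0)+\sqrt\epsilon\sum_j\int_0^TV_j\,dW_j+e_T,\qquad(\mathbb E|e_T|^2)^{1/2}\le c\delta, \tag{24}$$

where $V_j=\mathbf 1_{\{t<\theta,\ j(t)=j\}}\Theta_j(B_j+\beta)$.

Put $\bar V_j=\mathbf 1_{[t_{j-1},t_j]}\Theta_jB_j$. By (11) and Theorem 1,

$$\zeta\triangleq\Theta(0)\xi(0)+\sqrt\epsilon\sum_j\int_0^T\bar V_j\,dW_j\sim\mathcal N(0,\Sigma_T).$$

Both $V_j$ and $\bar V_j$ are bounded, and $|V_j-\bar V_j|\le c(\delta\xi_*+\mathbf 1_{\mathcal M}+\mathbf 1_{\mathcal A})$ for almost every $t$. Therefore

$$\mathbb E\int_0^T\big(|V_j-\bar V_j|^2+|V_jV_j'-\bar V_j\bar V_j'|\big)dt\le c\,\mathbb E\int_0^T|V_j-\bar V_j|\,dt\le c\delta .$$

With (24) and the Itô isometry, this gives

$$\mathbb E|\xi_T-\zeta|^2\le c\delta,\qquad|\mathbb E\xi_T|\le c\delta,\qquad\big|\mathbb E[\xi_T\xi_T']-\Sigma_T\big|\le c\delta .$$

*Cost of (23).* Apply Lemma 4 with $\Pi=\Pi^*$. Here $u=-p$, and $\mathbb E\,\mathcal E(\theta)\le c\delta$ by the moment bounds. Thus

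$$\mathcal J_\delta(u^\delta)=\mathbb Eq(0)-\mathbb Eq(\theta)+\epsilon\,\mathbb E\int_0^\theta w\,dt+O(\delta).$$

Outside $\mathcal A$ we have $\theta=T$ and $q(\theta)=\xi_T'\Lambda^*\xi_T$. The event $\mathcal A$ contributes $O(\delta)$ by the Cauchy–Schwarz inequality. The second-moment estimate therefore shows that the right side equals $\mathcal D(\Pi^*)+O(\delta)$. This proves (i).

*Lower bound.* We prove, without assuming (F1) or (F2), that each hybrid Riccati solution $\Pi$ has a constant $c$ with

$$\mathcal J_\delta(u)\ge\mathcal D(\Pi)-c\big(\sqrt\delta+\gamma_\delta(u)\big) \tag{25}$$

for all admissible $u$ and all $\delta\le\rho^2$. Since $\mathcal J_\delta\ge0$, we may assume $\mathcal J_\delta(u)\le|\mathcal D(\Pi)|$ and $\gamma_\delta(u)\le1$. Then $\mathbb E\xi_*^2\le c$ by Lemma 3(iv).

Let $M=\delta^{-1/2}$, so that $1\le M\le\rho/\delta$, and stop at

$$s=\inf\{t\le\theta:|\xi(t)|\ge M\}\wedge\theta .$$

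Then $m_s\le M$ and $\mathbb P(\xi_*\ge M)\le c/M^2$. On $\{\xi_*<M\}$ the run is not aborted, $s=T$, and $q(s)=\xi_T'\Pi(T)\xi_T$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The function $\chi(y)=\int_0^y\varphi(v/M)\,dv$ satisfies

$$|\chi|\le2M,\quad0\le\dot\chi\le1,\quad|\ddot\chi|\le\frac cM,\quad1-\dot\chi(y)\le\frac{|y|}M,\quad|\chi(y)-y|\le\frac{y^2}M, \tag{26}$$

where dots denote derivatives in $y$. By (21), the drift of $\chi(q)$ plus the running cost $|u|^2+\xi'Q_j\xi$ equals

$$\dot\chi\,|u+p|^2+(1-\dot\chi)\big(|u|^2+\xi'Q_j\xi\big)+\dot\chi\,(\epsilon w+e)+\tfrac12\ddot\chi\,|b|^2 .$$

The first two terms are nonnegative, whatever the signature of $\Pi$. By (26) and $|q|\le c|\xi|^2$, the whole expression is at least $\epsilon w-|e|-c|\xi|^2/M$. The jumps of $\chi(q)$ are no larger than those of $q$, and the stochastic integrand is bounded before $s$. Integrating and taking expectations gives

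$$\mathcal J_\delta(u)\ge\mathbb E\chi(q(0))-\mathbb E\chi(q(s))+\epsilon\,\mathbb E\int_0^sw\,dt-\mathbb E\,\mathcal E(s)-\frac cM. \tag{27}$$

We estimate each term. Since $\xi(0)$ is Gaussian, (26) gives $\mathbb E\chi(q(0))\ge\operatorname{Tr}(\Pi(0)\Sigma_0)-c/M$. Since $w$ is bounded, $\mathbb E\int_0^sw\,dt\ge\int_0^Tw\,dt-c/M^2$. By (22),

$$\mathbb E\,\mathcal E(s)\le c\delta M\big(1+\mathbb E\xi_*^2+\mathcal J_\delta(u)\big)\le c\delta M .$$

For the terminal term, couple the law of $\xi_T$ optimally with a vector $\zeta\sim\mathcal N(0,\Sigma_T)$. Then

$$
\begin{aligned}
\mathbb E\chi(q(s))&\le\mathbb E\chi(\xi_T'\Pi(T)\xi_T)+4M\,\mathbb P(\xi_*\ge M)\\
&\le\mathbb E\chi(\zeta'\Pi(T)\zeta)+c\,\mathbb E\big[|\xi_T-\zeta|\,(|\xi_T|+|\zeta|)\big]+c/M\\
&\le\operatorname{Tr}(\Pi(T)\Sigma_T)+c\,\gamma_\delta(u)+c/M .
\end{aligned}
$$

As $\delta M=1/M=\sqrt\delta$, substitution in (27) proves (25).

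Taking $\Pi=\Pi^*$ gives (ii), and (i) and (ii) together give the bound on $\mathcal J^*_\delta(\gamma)$. Finally, (25) shows that $\liminf_{(\delta,\gamma)\to(0,0)}\mathcal J_\delta^*(\gamma)\ge\mathcal D(\Pi^\Lambda)$ for each regular $\Lambda$. If (F1) or (F2) fails, these numbers are unbounded by Theorem 1. □

**Remark 3.** The theorem allows noise and control to act across the guard, that is, $\partial_xg_j\,\sigma_j\ne0$. It also remains true if an aborted run is charged a nonnegative penalty bounded by a fixed power of $1/\delta$. Such a penalty preserves the lower bound and adds only $O(\delta)$ to the cost of (23).

## 6 Examples

Both examples are solved exactly. In mode 1, a vehicle with height $z$ and horizontal speed $v$ descends with $f_1=(-1,0)'$, $\sigma_1=(1,0)'$ and $g_1=z$. Its nominal initial height is $1$, so $t_1=1$. In mode 2 it brakes at unit rate until $T=2$, with $\sigma_2=0$. The control can therefore change the final speed only through the landing time. We take $Q=0$, $\epsilon=1$ and $\Sigma_0=I_2$. Neither mode is controllable, so the inverse Gramians required by the SDP of [7] do not exist. Write $X=(X_z,X_v)'$ in mode 1.

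### 6.1 A Jump to a Lower Dimension

Let $R_1(z,v)=v$ and $f_2=-1$. Then (7) gives $\Xi_1=[1\ \ 1]$, so $C=2$ and $S(t)=1-t$ on $[0,1]$. Every $\Sigma_T>0$ is feasible. For $\Sigma_T=1$ we find $Y=H=2$ and $\Lambda^*=1$. Hence

$$u^*(t)=-\frac{X_z(t)+X_v(t)}{2-t}\quad(t<1),\qquad\mathcal J^*=\log2 .$$

As a check, $(X_z+X_v)/(2-t)$ is a martingale in closed loop, with second moment $1/(2-t)$. This equals $\Sigma_T$ at $t=1$, and its integral over $[0,1]$ is $\log2$.

### 6.2 An Uncontrollable Terminal State

Now let mode 2 also record the landing speed, so that $R_1(z,v)=(v,v)'$ and $f_2=(-1,0)'$. Then

$$\Xi_1=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad S_0=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}2&1\\1&1\end{bmatrix}.$$

The feasible targets are exactly the $\Sigma_T\succ0$ with lower right entry $1$. For $\Sigma_T=\operatorname{diag}(2,1)$ we obtain $\Gamma_0=\Delta_0=1$, $\Gamma_T=0$, $\Delta_T=Y=2$ and $H=1$. Thus $u^*=-X_v$ on $[0,1)$ and $\mathcal J^*=1$. The terminal state is $(X_z(0)+W_1(1),\,X_v(0))'$, which has the required law.

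Assumption 1 holds in both examples. By Theorem 2, the costs $\log2$ and $1$ are also the small-noise optimal costs when landing occurs at the actual random time.

## 7 Conclusion

With matched noise and noise-free linear jumps at fixed times, hybrid covariance steering has a closed-form solution whenever it is feasible, and (F1) and (F2) decide feasibility. Near a transversal nominal trajectory, this solution is also asymptotically optimal for the nonlinear guard-triggered system under a quadratic deviation cost. The nonlinear result meets the target approximately. Its lower bound requires closeness of the terminal law, and not just of the covariance. We do not claim that the rate $\sqrt\delta$ is sharp. Grazing events, simultaneous events and noisy resets lie outside the present analysis.

## Appendix A. Proof of Lemma 1

Admissibility gives $\mathbb E\sup_t|X(t)|^2<\infty$, so $\mathcal J(u)$ is finite. By (3), the process $X'\Pi X$ does not jump. Within each mode, Itô's formula and (1) give

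$$d(X'\Pi X)=\big(|u+B'\Pi X|^2-|u|^2-X'QX+\epsilon\operatorname{Tr}(B'\Pi B)\big)dt+2\sqrt\epsilon\,X'\Pi B\,dW_j .$$

The stochastic integrals have mean zero. Integrating over $[0,T]$ and taking expectations yields (4). □

## Appendix B. Proof of Lemma 2

The matrices $S_0\Lambda$ and $S_0^{1/2}\Lambda S_0^{1/2}$ have the same eigenvalues. Regularity therefore gives $S_0^{1/2}\Lambda S_0^{1/2}\succeq-aI$ for some $a\in[0,1)$. Since $0\preceq S(t)\preceq S_0$, we can write $S(t)=S_0^{1/2}E_tS_0^{1/2}$ with $0\preceq E_t\preceq I$. The eigenvalues of $S(t)\Lambda$ are those of

$$E_t^{1/2}S_0^{1/2}\Lambda S_0^{1/2}E_t^{1/2}\succeq-aI .$$

Hence $\det(I+S(t)\Lambda)>0$ on $[0,T]$. Moreover, $\Lambda K=(I+\Lambda S)^{-1}\Lambda=K'\Lambda$ is symmetric.

Put $G=FB$ and $\hat A=A-BB'P$. From $\dot S=-GG'$ we get $\dot K=KGG'\Lambda K$. Thus $Z\triangleq F'\Lambda KF$ satisfies

$$-\dot Z=\hat A'Z+Z\hat A-ZBB'Z .$$

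Adding equation (1) for $P$ shows that $\Pi^\Lambda=P+Z$ solves (1). Similarly,

$$\dot\Theta=KGG'\Lambda KF-KF\hat A=-\Theta(\hat A-BB'Z)=-\Theta(A-BB'\Pi^\Lambda).$$

The matrix $K$ is continuous on $[0,T]$ with $K(T)=I$. The jump and terminal conditions for $\Pi^\Lambda$ and $\Theta$ therefore follow from those for $P$ and $F$.

By (10), in closed loop $\Theta X$ does not jump and $d(\Theta X)=\sqrt\epsilon\,\Theta B\,dW_j$. This gives the representation in (11). Since $I-\Lambda KS=K'$,

$$\frac d{dt}(KS)=-KGG'(I-\Lambda KS)=-\Theta BB'\Theta' .$$

So $\int_0^T\Theta BB'\Theta'\,dt=K_0S_0$, which gives the covariance in (11). Finally,

$$\frac d{dt}\log\det(I+S\Lambda)=-\operatorname{Tr}(G'\Lambda KG)=-\operatorname{Tr}(B'ZB).$$

Hence $\int_0^T\operatorname{Tr}(B'ZB)\,dt=\log\det(I+S_0\Lambda)$. Together with $\operatorname{Tr}(Z(0)\Sigma_0)=\operatorname{Tr}(\Lambda K_0C)$, this proves (12). □

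## Appendix C. Proof of Lemma 3

(i) In the tube of a mode $j<N$, we have $|g_j(t,x)-\bar g_j(t)|\le L\delta|\xi|\le L\rho<\kappa\eta$. By (6),

$$
\begin{aligned}
g_j(t,x)\ge0\ &\Longrightarrow\ t-t_j\le L\delta|\xi|/\kappa<\eta,\\
g_j(t,x)\le0\ &\Longrightarrow\ t_j-t\le L\delta|\xi|/\kappa<\eta .
\end{aligned}\tag{28}
$$

Suppose that mode $j$ is entered inside its tube at a time within $\eta$ of $t_{j-1}$. This holds for $j=1$ unless the run is aborted at time zero. For $j<N$, the entry time is less than $t_j-\eta$, so $g_j>0$ at entry by the second line of (28). By the first line, the run is aborted or the guard is reached before $t_j+\eta<T$. In the latter case, continuity gives $g_j(\tau_j,x(\tau_j^-))=0$, and both lines of (28) apply. Thus $|\tau_j-t_j|\le L\delta|\xi^-|/\kappa<\eta$.

Induction on $j$ proves the claims about modes and the first bound in (19). It also constructs the process uniquely up to $\theta$, because the coefficients are Lipschitz on the tubes.

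For the second bound, put $h=\tau_j-t_j=O(\delta|\xi^-|)$. Taylor expansion of the identities $g_j(\tau_j,\bar x_j(\tau_j)+\delta\xi^-)=0$ and $\delta\xi^+=R_j(\tau_j,\bar x_j(\tau_j)+\delta\xi^-)-\bar x_{j+1}(\tau_j)$ gives

$$
\begin{aligned}
0&=(\partial_tg_j+\partial_xg_j\,f_j)\,h+\delta\,\partial_xg_j\,\xi^-+O(\delta^2|\xi^-|^2),\\
\delta\xi^+&=(\partial_tR_j+\partial_xR_j\,f_j-f_{j+1})\,h+\delta\,\partial_xR_j\,\xi^-+O(\delta^2|\xi^-|^2).
\end{aligned}
$$

The coefficients are evaluated as in (7). The coefficient of $h$ in the first line is $\dot{\bar g}_j(t_j)\ne0$. Eliminating $h$ yields (19).

(ii) Let $t\in\mathcal M$ with $t<s$, and let $j=j(t)$. If $t<t_{j-1}$, then $\tau_{j-1}\le t$, and (19) gives $t_{j-1}-t\le c\delta m_s$. If $t>t_j$, then $g_j(t,x(t))>0$, and (28) gives $t-t_j\le c\delta m_s$. So $\mathcal M\cap[0,s)$ lies within distance $c\delta m_s$ of the finite set $\{t_1,\dots,t_{N-1}\}$.

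(iii) Subtract the equation of $\bar x_j$ from (5), divide by $\delta$, and apply Taylor's theorem on the tube.

(iv) Before $\theta$ we have $\delta|\xi|\le\rho$. The drift in (20) is therefore at most $c(|\xi|+|u|)$, and (19) gives $|\xi^+|\le c|\xi^-|$. Applying Gronwall's inequality in each of the at most $N$ visited modes, we obtain

$$\xi_*\le c\Big(|\xi(0)|+\int_0^\theta|u|\,dt+\sum_j\sup_{t\le T}\Big|\int_0^{t\wedge\theta}\mathbf 1_{\{j(s)=j\}}\,\sigma_j\,dW_j\Big|\Big).$$

The stochastic integrands are bounded. By the Burkholder–Davis–Gundy inequality, all moments of the last sum are bounded uniformly in $\delta$ and $u$. The Cauchy–Schwarz inequality now gives the first claim. If $|u|\le\ell|\xi|$, the control term is absorbed into the drift before Gronwall's inequality is applied. This gives the second claim, since $\xi(0)$ is Gaussian. □

## Appendix D. Proof of Lemma 4

By (20) and Itô's formula, in mode $j$ we have $b=2\sqrt\epsilon\,(B_j+\beta)'\Pi_j\xi$, so $|b|\le c|\xi|$. The drift of $q$ is

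$$
\begin{aligned}
&\xi'(\dot\Pi_j+A_j'\Pi_j+\Pi_jA_j)\xi+2p'u+\epsilon\operatorname{Tr}(B_j'\Pi_jB_j)\\
&\qquad+2\xi'\Pi_j(\alpha+\beta u)+\epsilon\operatorname{Tr}(2B_j'\Pi_j\beta+\beta'\Pi_j\beta).
\end{aligned}
$$

For almost every $t\notin\mathcal M$, equation (1) shows that the first line equals $|p|^2+2p'u-\xi'Q_j\xi+\epsilon w$. For $t\in\mathcal M$, it differs from this expression by at most $c(1+|\xi|^2)$. The second line is bounded using (20) and $\delta|\xi|\le\rho$. Altogether,

$$|e|\le c\delta|\xi|\,(1+|\xi|^2+|u|^2)+c(1+|\xi|^2)\mathbf 1_{\mathcal M}.$$

Lemma 3(ii) then bounds $\int_0^s|e|\,dt$ as required.

At an event, (19) and the Lipschitz property of the extended matrices give

$$q(\tau_j^+)-q(\tau_j^-)=(\xi^-)'\big(\Xi_j'\Pi_{j+1}(t_j)\Xi_j-\Pi_j(t_j)\big)\xi^-+O(\delta|\xi^-|^3).$$

The quadratic term vanishes by (3). There are at most $N-1$ events, and $|\xi^-|\le m_s$ when $\tau_j\le s$. This proves (22). □

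## References

[1] A. Hotz and R. E. Skelton. Covariance control theory. *International Journal of Control*, 46(1), 1987.

[2] Y. Chen, T. T. Georgiou and M. Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. *IEEE Transactions on Automatic Control*, 61(5), 2016.

[3] Y. Chen, T. T. Georgiou and M. Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part III. *IEEE Transactions on Automatic Control*, 63(9), 2018.

[4] N. J. Kong, J. J. Payne, J. Zhu and A. M. Johnson. Saltation matrices: The essential tool for linearizing hybrid dynamical systems. arXiv:2306.06862, 2023.

[5] A. Saccon, N. van de Wouw and H. Nijmeijer. Sensitivity analysis of hybrid systems with state jumps with application to trajectory tracking. *IEEE Conference on Decision and Control*, 2014.

[6] N. J. Kong, G. Council and A. M. Johnson. iLQR for piecewise-smooth hybrid dynamical systems. *IEEE Conference on Decision and Control*, 2021.

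[7] H. Yu, D. Frias Franco, A. M. Johnson and Y. Chen. Optimal covariance steering of linear stochastic systems with hybrid transitions. arXiv:2410.13222, 2024.

[8] H. Janati, B. Muzellec, G. Peyré and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *Advances in Neural Information Processing Systems*, 2020.

[9] O. D. Akyildiz, P. Del Moral and J. Miguez. Gaussian entropic optimal transport: Schrödinger bridges and the Sinkhorn algorithm. arXiv:2412.18432, 2024.

[10] F. Liu, Y. Zhang and P. Tsiotras. Reachability analysis of the state transition and state covariance matrices for an LTV system. arXiv:2604.24691, 2026.

[11] V. Ciccone, Y. Chen, T. T. Georgiou and M. Pavon. Regularized transport between singular covariance matrices. arXiv:2006.10000, 2020.

[12] F. Liu and P. Tsiotras. Optimal covariance steering for continuous-time linear stochastic systems with martingale additive noise. *IEEE Transactions on Automatic Control*, 69:2591–2597, 2024.

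[13] W. H. Fleming. Stochastic control for small noise intensities. *SIAM Journal on Control*, 9(3), 1971.

[14] A. Khan and C. D. Pahlajani. Fluctuation analysis for a randomly perturbed dynamical system with state-dependent impulse effects. arXiv:2605.11877, 2026.

[15] H. Yu, D. Frias Franco, A. M. Johnson and Y. Chen. Path integral control for hybrid dynamical systems. arXiv:2411.00659, 2024.

[16] J. Ridderhof, K. Okamoto and P. Tsiotras. Nonlinear uncertainty control with iterative covariance steering. arXiv:1903.10919, 2019.

[17] D. C. Qi and K. Oguri. Convex bound of nonlinear dynamical errors for covariance steering. arXiv:2510.21975, 2025.

[18] M. Mosso, G. Rapakoulias, Y. Guan and P. Tsiotras. Nonlinear stochastic density steering via Gaussian mixture Schrödinger bridges and multiple linearizations. arXiv:2604.15576, 2026.
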